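\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prb}[thm]{Problem}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Exp}{\mathbb E}
\newcommand{\mat}[1]{\bm{#1}}
\renewcommand{\vec}[1]{\bm{#1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dfc}{def}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The quantum query complexity of testing matrix scalability}
\author{Claude}
\date{Autonomous unpublished manuscript}

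\begin{document}
\maketitle

\begin{abstract}
Several applications of matrix scaling, such as detecting matchings, computing optimal transport distances and approximating the permanent, ask for only one bit or one number. Van Apeldoorn et al.\ showed that \emph{finding} a scaling with small constant $\ell_1$-error of an $n\times n$ matrix with $m$ non-zero entries takes $\widetilde\Theta(\sqrt{mn})$ quantum queries. Their lower bound relies on the output being long, and does not cover these applications.

We prove that \emph{deciding} whether a scaling exists is almost as hard, even with a constant gap. For every $\delta>0$ there is an $\eps>0$ such that, for $m\geq n^{1+\delta}$, it takes $\sqrt{mn}/n^{\delta}$ quantum queries to distinguish asymptotically scalable matrices from those that cannot be scaled to $\ell_1$-error $\eps$. Hence $n^{3/2-\delta}$ quantum queries are needed to estimate the size of a maximum matching to within $\eps n$, to estimate an optimal transport distance to small constant error, or to approximate the permanent of a positive matrix to within a factor $n^n$. The proof is by the polynomial method, and combines a low-degree second-moment bound with extrapolation along a family of random graph models.

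We also show that the loss in the exponent is unavoidable: for every $\eps>0$ there is a $\delta>0$ such that $O(\sqrt{mn}/n^\delta)$ quantum queries suffice. For dense matrices, the quantum query exponent is therefore below $3/2$ for every fixed $\eps$, and tends to $3/2$ as $\eps\to0$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Matrix scaling and matrix scalability}
To scale a non-negative $n\times n$ matrix $\mat A$ is to multiply its rows and columns by positive numbers. We call $\mat A$ \emph{$\eps$-$\ell_1$-scalable} if this can bring both its vector of row sums and its vector of column sums within $\ell_1$-distance $\eps$ of the uniform vector $\vec 1/n$. We call it \emph{asymptotically scalable} if this is possible for every $\eps>0$.

In many uses of scaling, the scaling factors themselves are thrown away. The smallest achievable error is $1-\nu(\mat A)/n$, where $\nu(\mat A)$ is the size of a maximum matching in the bipartite graph formed by the non-zero entries, so a scaling algorithm tests for large matchings. The approximation of the permanent in~\cite{LSW00} uses only the product of the scaling factors. The optimal transport distance computed in~\cite{ANR17} is again a single number. A quantum computer can sometimes estimate a property of a long vector much faster than it can write that vector down. We ask whether this happens here:
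\begin{quote}
Can a quantum computer decide whether a matrix is scalable much faster than it can find a scaling?
\end{quote}

\subsection{Known algorithms and lower bounds}
Van Apeldoorn, Gribling, Li, Nieuwboer, Walter and de Wolf~\cite{AGL21} gave a quantum algorithm that finds an $\eps$-$\ell_1$-scaling in time $\widetilde O(\sqrt{mn}/\eps^4)$, where $m$ is the number of potentially non-zero entries. The dependence on $\eps$ was studied further in~\cite{GN22,AGN24}. Running this algorithm and checking its output tests scalability at the same cost. They also proved an $\Omega(\sqrt{mn})$ lower bound for small constant $\eps$, by decoding $\Omega(n)$ hidden bits from the scaling factors. All of their hard instances are exactly scalable, so this bound says nothing about the decision problem.

Without a gap, deciding asymptotic scalability is the perfect matching problem, whose quantum query complexity for dense matrices is $\widetilde\Theta(n^{3/2})$~\cite{Zha05,BBE22}. That lower bound uses yes- and no-instances that differ in only a few entries. With a constant gap, we know of no published quantum lower bound beyond the $\Omega(\sqrt n)$ that follows from searching for a single edge. Yes- and no-instances then differ in at least $\eps n$ of the $n^2$ entries, so the positive-weight adversary method, which is used in~\cite{AGL21,Zha05}, cannot give more than $O(n/\eps)$~\cite{HLS07}.

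The classical complexity of the gap problem was determined only recently. Bhattacharya, Kiss and Saranurak~\cite{BKS23} estimate $\nu$ to within $\eps n$ using $n^{2-\Omega_\eps(1)}$ queries. Behnezhad, Roghani and Rubinstein~\cite{BRR24} showed that the exponent must tend to $2$ as $\eps\to0$ for adjacency-list queries, and together with Azarmehr~\cite{ABRR25} they proved the same for queries to matrix entries. Table~\ref{tab} summarizes the situation.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Task & Classical queries & Quantum queries\\
\hline
Finding an $\eps$-$\ell_1$-scaling & $\Theta(n^2)$ & $\widetilde\Theta(n^{3/2})$ \cite{AGL21}\\
Deciding scalability, no gap & $\Theta(n^2)$ & $\widetilde\Theta(n^{3/2})$ \cite{Zha05,BBE22}\\
Gap $\eps$, lower bound & $n^{2-o_\eps(1)}$ \cite{ABRR25} & $\bm{n^{3/2-o_\eps(1)}}$, \textbf{Theorem~\ref{thm:lower}}\\
Gap $\eps$, upper bound & $n^{2-\Omega_\eps(1)}$ \cite{BKS23} & $\bm{n^{3/2-\Omega_\eps(1)}}$, \textbf{Theorem~\ref{thm:upper}}\\
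\hline
\end{tabular}
\caption{Query complexities for $m=n^2$ and small constant $\eps$. Here $\Omega_\eps(1)$ is positive for each $\eps>0$, and $o_\eps(1)$ tends to $0$ with $\eps$. Boldface entries are new.}
\label{tab}
\end{table}

\subsection{First contribution: a quantum lower bound for testing scalability}
Our main result answers the question above in the negative.
\begin{quote}
For every $\delta>0$ there is a constant $\eps>0$ such that, for $n^{1+\delta}\leq m\leq n^2$, a quantum algorithm needs $\sqrt{mn}/n^\delta$ queries to distinguish asymptotically scalable matrices from matrices that are not $\eps$-$\ell_1$-scalable.
\end{quote}
In particular, no algorithm for dense matrices uses $g(\eps)\,n^{1.499}$ queries, whatever the function $g$. The same follows for estimating matching sizes and optimal transport distances, and there are similar bounds for the permanent and for the minimum of the scaling potential (Corollary~\ref{cor:apps}).

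The hard instance is a chain of constantly many sparse random bipartite graphs, called \emph{blocks}. In each block, certain \emph{free} rows have no edges to a hidden set of \emph{marked} columns. A vertex can be free in one block only if it is marked in the preceding block. A maximum matching singles out the free vertices layer by layer, starting from the far end of the chain, and its size reveals a secret bit placed at the near end.

The edge probabilities in a block are the sum of a sparse \emph{signal} and of several \emph{masks} of rapidly increasing density. A mask that had positive density everywhere would hide everything much sparser than itself, by a second-moment calculation. It would also leave no row free, so our masks must have holes. The main new idea is to place each mask in a family whose moments are polynomials in a parameter $s$. The true mask is at $s=0$, and the holes disappear for $s\in[7,S]$, where $S$ is a small power of $n$. By extrapolating from this long interval to $0$, we show that a polynomial of degree $k$ in one level behaves like a polynomial of degree about $k/\sqrt S$ in the next sparser level. The first two moments are constant along the family, so a deformed mask can itself still be hidden by a denser one. The gains from successive masks therefore multiply.

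The argument borrows several ideas. Layered instances and the recursion on densities come from the classical lower bounds~\cite{BRR23,BRR24,ABRR25}. Those proofs track the subgraph that the algorithm has discovered, which has no evident quantum counterpart, and our instances and analysis are different. Deforming the input distribution within the polynomial method~\cite{BBC01} is the idea behind the collision lower bound~\cite{AS04}, and was applied to graph property testing in~\cite{ACL11,KSS26}. Our signal is essentially a dual polynomial for OR~\cite{Spa08}; see~\cite{KMSS26} for other quantum lower bounds based on matching moments. The second-moment calculation is a low-degree likelihood ratio bound in the style of~\cite{HS17,KWB19}. Iterating a constant number of amplification steps to get within $n^\delta$ of the optimum follows the pattern of~\cite{BT17}.

\subsection{Second contribution: a faster quantum algorithm for fixed error}
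One might hope to prove an $\Omega(\sqrt{mn})$ lower bound for a single constant $\eps$, as is possible for the search problem. This is false.
\begin{quote}
For every $\eps>0$ there is a $\delta>0$ such that the smallest achievable scaling error can be estimated to within $\eps$ with $O(\sqrt{mn}/n^{\delta})$ quantum queries.
\end{quote}
The algorithm follows the strategy of~\cite{BKS23}: it performs constantly many rounds on vectors that are never written down, but can be evaluated locally. Our two results determine the limiting exponent, but not the rate at which it is approached. The lower bound has $\eps=\exp(-\exp(O(1/\delta)))$, while the algorithm has $\delta=\exp(-O(\eps^{-4}))$.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the problem and the input model. Section~\ref{sec:hard} constructs the hard distribution, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives the algorithm. Two standard estimates are proved in Appendix~\ref{app}.

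\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
We write $\mat A(\vec x,\vec y)$ for the matrix with entries $A_{ij}e^{x_i+y_j}$, and $\vec r(\cdot),\vec c(\cdot)$ for the vectors of row and column sums. Thus $\mat A$ is $\eps$-$\ell_1$-scalable if some $\mat B=\mat A(\vec x,\vec y)$ satisfies $\norm{\vec r(\mat B)-\vec1/n}_1\leq\eps$ and $\norm{\vec c(\mat B)-\vec1/n}_1\leq\eps$. The size of a maximum matching in a graph, or in the support of a matrix, is denoted by $\nu(\cdot)$. For a random variable $X$ we write $\norm X_{L^k}=(\Exp\abs X^k)^{1/k}$. ``With high probability'' means with probability $1-o(1)$.

\subsection{Scalability and matchings}
Define the \emph{defect} of $\mat A$ by $\dfc(\mat A)=1-\nu(\mat A)/n$. The following is folklore.

\begin{lem}\label{lem:defect}
A matrix $\mat A\in\R_+^{n\times n}$ is $\eps$-$\ell_1$-scalable for every $\eps>\dfc(\mat A)$, and for no $\eps<\dfc(\mat A)$.
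\end{lem}
\begin{proof}
The rows and columns of a maximum matching span a submatrix with a perfect matching. This submatrix can be scaled so that all its row and column sums are arbitrarily close to $1/n$ (see~\cite[Proposition~A.1]{AGL21}). Letting all other scaling factors tend to $0$ gives the first claim.

For the second, K\H onig's theorem gives a set $I$ of rows and a set $J$ of columns that cover the support, with $\abs I+\abs J=\nu(\mat A)$. Every scaling $\mat B$ of $\mat A$ satisfies $\sum_{i\notin I}r_i(\mat B)\leq\sum_{j\in J}c_j(\mat B)$. So the errors in the rows outside $I$ and the columns in $J$ add up to at least $\dfc(\mat A)$. By symmetry, so do the errors in the remaining rows and columns.
\end{proof}

\begin{prb}[$\eps$-scalability testing]\label{prb}
Given $\mat A\in\R_+^{n\times n}$, accept if $\mat A$ is asymptotically scalable, and reject if $\mat A$ is not $\eps$-$\ell_1$-scalable, in both cases with probability at least $2/3$.
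\end{prb}

\subsection{Input model}
We use the sparse access model of~\cite{AGL21}. Each row and each column has a list of its potentially non-zero positions. There are at most $m$ such positions in total, where $m\geq n$, and the lengths of the lists are known. A query returns either an entry $A_{ij}$ or a specified item of a specified list, and queries may be made in superposition. When the lists hold exactly the non-zero positions, this combines the adjacency-matrix and adjacency-list models for graphs. We do not normalize $\mat A$, since only its support matters for Problem~\ref{prb}.

\subsection{Polynomials and moments}
The acceptance probability of a quantum algorithm that makes $q$ queries to a bit string is a multilinear polynomial of degree at most $2q$ in the bits~\cite{BBC01}. We identify a function on the Boolean cube with its multilinear extension. Its value at $\vec p\in[0,1]^k$ is its expectation on independent bits with means $p_i$. We will also evaluate it at complex points.

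\begin{lem}[Growth of bounded polynomials]\label{lem:growth}
Let $Q$ be a polynomial of total degree at most $T$, with complex coefficients.
\begin{enumerate}
\item[(a)] If $\abs Q\leq M$ on $[0,1]^k$, then $\abs{Q(\vec w)}\leq Me^{2T\sqrt\rho}$ for all $\vec w\in\C^k$ with $\norm{\vec w}_\infty\leq\rho$.
\item[(b)] If $Q$ is univariate and $\abs Q\leq M$ on an interval of length $\ell$, then $\abs Q\leq Me^{2T\sqrt{a/\ell}}$ at distance $a$ from an endpoint.
\end{enumerate}
\end{lem}

\begin{lem}[Moment bound]\label{lem:moment}
Let $X$ be a sum of at most $N$ independent real random variables, each with mean $0$, variance at most $1$, and absolute value at most $b$. If $k\geq1$ and $kb^2\leq N$, then $\norm X_{L^k}\leq2\sqrt{kN}$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app}. For a univariate polynomial $\varphi(\lambda)=\sum_ia_i\lambda^i$, let $[\varphi]_k=\sum_{i\leq k}a_i$ be the value at $1$ of its truncation to degree $k$. Cauchy's estimate on the coefficients gives
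\begin{equation}\label{eq:trunc}
\abs[\big]{\varphi(1)-[\varphi]_k}\leq2^{-k}\max_{\abs\lambda\leq2}\abs{\varphi(\lambda)}.
\end{equation}

\section{A hard distribution}\label{sec:hard}
In this section we construct a random bipartite graph whose matching size reveals a secret bit $b$.

\subsection{Parameters and label distributions}
Fix $\delta\in(0,1)$. The following constants depend only on $\delta$:
\[
\kappa=\frac\delta{10},\quad L=\Big\lceil\frac3\kappa\Big\rceil,\quad\sigma=\frac{\kappa}{3^L},\quad R=\Big\lceil\frac4\sigma\Big\rceil,\quad B=100\cdot16^L,\quad\xi=\frac1{10\cdot4^LB^R}.
\]
There will be $R$ blocks with $L$ masks each. Let $N$ be a multiple of $B^R$. \emph{In Sections~\ref{sec:hard} and~\ref{sec:lower} we always assume that $N$ is sufficiently large in terms of $\delta$.} Set
\[
S=N^\kappa,\qquad d_\ell=N^{3^\ell\sigma}\quad(0\leq\ell\leq L),\qquad t=\lfloor d_0^{1/3}\rfloor,\qquad h=\frac1{t^2+1}.
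\]
Then $d_\ell=d_{\ell-1}^3$, $d_L=S$, and $\sum_{i\leq\ell}d_i\leq2d_\ell$. Finally, fix a density $\alpha$ with $2S^4/N\leq\alpha\leq1$.

We need two kinds of vertex labels. The first kind is for the signal.

\begin{lem}\label{lem:signal}
There are symmetric probability distributions $\mu_0$ on $[-1+h,1-h]$ and $\mu_1$ on $[-1+h,1-h]\cup\{\pm1\}$ that have the same moments of all orders up to $t$, and such that $\theta:=\mu_1(\{1\})\geq1/10$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:growth}(b), every real polynomial $Q$ of degree at most $t$ satisfies $\abs{Q(1)}\leq e^2\max_{[0,1-h]}\abs Q$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\psi=\psi_+-\psi_-$ on $[0,1-h]$, of total variation at most $e^2$, with $Q(1)=\int Q\,d\psi$ for all such $Q$. So $\psi_+$ has the same moments up to order $t$ as the sum of $\psi_-$ and a unit mass at $1$. The common total mass of these two measures lies between $1$ and $(1+e^2)/2\leq5$. Normalize them, and multiply by an independent uniform sign, to obtain $\mu_0$ and $\mu_1$ respectively.
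\end{proof}

The second kind is for the masks. The hard distribution uses only $s=0$; the other values of $s$ occur in the analysis.

\begin{lem}\label{lem:mask}
There are probability distributions $\pi_s$ on $[-s-2,s+2]$, for $s\geq0$, such that:
\begin{enumerate}
\item[(a)] $\pi_s$ has mean $0$ and variance $1$, and its $k$-th moment is a polynomial in $s$ of degree at most $k$;
\item[(b)] $\pi_0$ gives probabilities $\frac14,\frac12,\frac14$ to the values $-\sqrt2,0,\sqrt2$;
\item[(c)] if $s\geq7$, then $1+\frac12fg\geq\frac14$ for all $f,g$ in the support of $\pi_s$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\pi_s$ be the spectral measure of
\[
\mat J_s=\begin{bmatrix}0&1&0\\1&s&1\\0&1&s\end{bmatrix}
\]
with respect to the first basis vector. It is supported on the eigenvalues of $\mat J_s$, which have absolute value at most $s+2$, and its $k$-th moment is $(\mat J_s^k)_{11}$. This gives (a). The unit eigenvectors of $\mat J_0$ are $\frac12(1,\pm\sqrt2,1)$ for the eigenvalues $\pm\sqrt2$ and $\frac1{\sqrt2}(1,0,-1)$ for the eigenvalue $0$, which gives (b). For $s>1$ and real $\vec w$ we have
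\[
\vec w^T\mat J_s\vec w\geq2w_1w_2+(s-1)(w_2^2+w_3^2)\geq-\frac{w_1^2}{s-1}.
\]
So all eigenvalues are at least $-1/(s-1)$. For $s\geq7$ this gives $fg\geq-\frac{s+2}{s-1}\geq-\frac32$.
\end{proof}

\subsection{Blocks}
\begin{definition}[Block]\label{def:block}
Let $U$ (the rows) and $V$ (the columns) be sets of size at most $N$. A \emph{block with input} $\vec z\in\{0,1\}^U$ is a random triple $(\Gamma,\mat G,\vec z')$, generated as follows.
\begin{enumerate}
\item For $u\in U$ and $v\in V$, draw independent labels $f^0_u\sim\mu_{z_u}$, uniform $g^0_v\in\{\pm1\}$, and $f^\ell_u,g^\ell_v\sim\pi_0$ for $1\leq\ell\leq L$. Set
\[
K^0_{uv}=f^0_ug^0_v,\qquad K^\ell_{uv}=\tfrac12f^\ell_ug^\ell_v\quad(\ell\geq1),\qquad p_{uv}=\frac1{\alpha N}\sum_{\ell=0}^Ld_\ell\,(1+K^\ell_{uv}).
\]
\item Independently of the labels, let $\Gamma\subseteq U\times V$ contain each pair independently with probability $\alpha$.
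\item For $e\in\Gamma$, draw independent bits $G_e$ with means $p_e$. The \emph{edges} are the $e\in\Gamma$ with $G_e=1$.
\item A column $v$ is \emph{marked} if $g^0_v=-1$ and $g^\ell_v=-\sqrt2$ for all $\ell\geq1$. The \emph{output} $\vec z'\in\{0,1\}^V$ is the indicator vector of the marked columns.
\end{enumerate}
A row $u$ is \emph{free} if $f^0_u=1$ and $f^\ell_u=\sqrt2$ for all $\ell\geq1$.
\end{definition}

Level $0$ is the signal, and levels $1,\dots,L$ are the masks. The set $\Gamma$ of potential edges will be known to the algorithm. Each term $1+K^\ell_{uv}$ lies in $[0,2]$, so $0\leq p_{uv}\leq4S/(\alpha N)\leq1$. A row $u$ can be free only if $z_u=1$. If $v$ is marked, then $1+K^0_{uv}=1-f^0_u$ is either $0$ or at least $h$, and $1+K^\ell_{uv}=1-f^\ell_u/\sqrt2\in\{0,1,2\}$ for $\ell\geq1$. Since $d_0h\geq t/2$, every marked column $v$ satisfies
\begin{equation}\label{eq:hole}
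p_{uv}=0\ \text{ if $u$ is free},\qquad\alpha p_{uv}\geq\frac t{2N}\ \text{ otherwise}.
\end{equation}

\subsection{The chain and its matching size}
Take disjoint layers $V_0,\dots,V_R$ with $\abs{V_j}=B^{j-R}N$. Given $b\in\{0,1\}$, let $\vec z^{(0)}=(b,\dots,b)$. For $j=0,\dots,R-1$, use fresh randomness to generate a block $(\Gamma^{(j)},\mat G^{(j)},\vec z^{(j+1)})$ with rows $V_j$, columns $V_{j+1}$ and input $\vec z^{(j)}$. Let $H$ be the bipartite graph formed by the edges of all these blocks, except that edges to unmarked vertices of the last layer $V_R$ are deleted. We write $\Exp_b$ for expectation over this process.

\begin{lem}\label{lem:gap}
There are numbers $\nu_0$ and $\nu_1\leq\nu_0-\xi N$ such that, for each $b\in\{0,1\}$, with high probability $\nu(H)=\nu_b\pm o(N)$.
\end{lem}
\begin{proof}
For $j<R$, let $F_j\subseteq V_j$ be the set of free rows of block $j$. Let $F_R$ be the set of marked vertices in $V_R$. For every $j\geq1$, all vertices of $F_j$ are marked. Different vertices belong to these sets independently. The probability is $b\theta4^{-L}$ in $V_0$, it is $\frac12\theta16^{-L}$ in the middle layers, and it is $\frac124^{-L}$ in $V_R$. With high probability, each $\abs{F_j}$ is within $N^{2/3}$ of its mean. By the choice of $B$, we then have $\abs{F_{j+1}}\geq2\abs{V_j}$ for all $j<R$.

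The set $W=\bigcup_{j<R}(V_j\setminus F_j)$ is a vertex cover of $H$. Indeed, consider an edge between $u\in F_j$ and $v\in V_{j+1}$. By~\eqref{eq:hole}, $v$ is unmarked. Hence $j+1<R$ and $v\notin F_{j+1}$, so $v\in W$.

Conversely, condition on all labels, and greedily match the vertices of $V_j\setminus F_j$ into $F_{j+1}$. At each step at least $\abs{V_j}\geq B^{-R}N$ candidates are unused. By~\eqref{eq:hole}, the step fails with probability at most $\exp(-tB^{-R}/2)=o(1/N)$. The matchings for different $j$ are vertex-disjoint. So with high probability $\nu(H)=\abs W$. Take $\nu_b=\Exp_b\abs W$; then $\nu_0-\nu_1=\theta4^{-L}\abs{V_0}\geq\xi N$.
\end{proof}

\section{A quantum query lower bound for testing scalability}\label{sec:lower}
This section proves our main result.

\begin{thm}\label{thm:lower}
For every $\delta\in(0,1)$ there is an $\eps>0$ such that the following holds for all sufficiently large $n$ and all $n^{1+\delta}\leq m\leq n^2$. Every quantum algorithm for $\eps$-scalability testing of matrices $\mat A\in\{0,1\}^{n\times n}$ with at most $m$ non-zero entries makes at least $\sqrt{mn}/n^\delta$ queries. This is true even if the lists contain exactly the non-zero positions.
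\end{thm}

We will show that bounded polynomials of degree $T$ cannot detect $b$, where
\[
T=\Big\lfloor\frac{\sqrt\alpha\,N^{3/2}}{S^8}\Big\rfloor.
\]
We also set $\rho=S^4/(\alpha N)$ and $D=\lfloor N/S^5\rfloor$. Since $T\sqrt\rho\leq N/S^6$, these satisfy
\begin{equation}\label{eq:params}
\rho\leq\tfrac12,\qquad e^{2T\sqrt\rho}\leq2^D,\qquad16S^4D\leq N.
\end{equation}
Sections~\ref{sec:deform}--\ref{sec:peel} analyze a single block, Section~\ref{sec:chain} treats the chain, and Section~\ref{sec:reduction} turns the chain into an instance of Problem~\ref{prb}.

\subsection{Deforming a block}\label{sec:deform}
Consider one block with a fixed input $\vec z$. A \emph{test} is a family $(Q_\Gamma)_{\Gamma\subseteq U\times V}$, where $Q_\Gamma$ is a real multilinear polynomial of degree at most $T$ in the variables $(G_e)_{e\in\Gamma}$, with $\abs{Q_\Gamma}\leq1$ on the Boolean cube. The dependence on $\Gamma$ is arbitrary. Until the end of Section~\ref{sec:peel} we fix a test, an integer $Y\geq1$, and a set $I\subseteq V$ with $\abs I\leq Y$. We want to understand $\Exp[Q_\Gamma(\mat G)\prod_{v\in I}z'_v]$.

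By Lemma~\ref{lem:mask}(b), the product $\prod_{v\in I}z'_v$ equals the following polynomial in the labels:
\[
w_I=\prod_{v\in I}\Bigg(\frac{1-g^0_v}2\prod_{\ell=1}^L\frac{g^\ell_v\,(g^\ell_v-\sqrt2)}4\Bigg).
\]
We now introduce parameters $\vec s=(s_1,\dots,s_L)\in[0,S]^L$ and $\vec\lambda=(\lambda_0,\dots,\lambda_L)\in\C^{L+1}$. Draw the labels of each level $\ell\geq1$ from $\pi_{s_\ell}$ instead of $\pi_0$, keep the distributions of $\Gamma$ and of the level-$0$ labels, and define
\[
p_{uv}(\vec\lambda)=\frac1{\alpha N}\sum_{\ell=0}^Ld_\ell\,(1+\lambda_\ell K^\ell_{uv}),\qquad\Phi(\vec s,\vec\lambda)=\Exp\big[w_I\,Q_\Gamma(\vec p(\vec\lambda))\big].
\]
The numbers $p_{uv}(\vec\lambda)$ need not be probabilities; we just substitute them into $Q_\Gamma$. By multilinearity, $\Phi(\vec0,\vec1)=\Exp[Q_\Gamma(\mat G)\prod_{v\in I}z'_v]$.

For every $\vec s$, all labels have mean $0$, variance at most $1$ and absolute value at most $2S$. Hence $\abs{w_I}\leq N^{LY}$. If $\norm{\vec\lambda}_\infty\leq4$, then $\abs{p_{uv}(\vec\lambda)}\leq2S(1+8S^2)/(\alpha N)$. By Lemma~\ref{lem:growth}(a) and~\eqref{eq:params}, we get
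\begin{equation}\label{eq:crude}
\abs{p_{uv}(\vec\lambda)}\leq\rho\quad\text{and}\quad\abs{Q_\Gamma(\vec p(\vec\lambda))}\leq2^D\qquad\text{whenever }\norm{\vec\lambda}_\infty\leq4.
\end{equation}

For $0\leq\ell\leq L$, call $(\vec s,\vec\lambda)$ \emph{$\ell$-admissible} if $\vec s\in[0,S]^L$, $\norm{\vec\lambda}_\infty\leq2$, and $(s_j,\lambda_j)=(0,1)$ for all $j>\ell$. In words, the masks above level $\ell$ are not deformed. Let $\Lambda_\ell$ be the supremum of $\abs\Phi$ over all $\ell$-admissible parameters, and let
\[
Z=(L+1)Y\log_2N.
\]
So far we know that $\Lambda_L\leq2^{Z+D}$. Our goal is to show that $\Lambda_0\leq2^{O(Z)}$. By~\eqref{eq:trunc}, this will mean that the test effectively has degree $O(Y\log N)$ in the signal.

\subsection{Second-moment argument}
We first show that a mask without holes hides all sparser levels, even if those are deformed.

\begin{lem}\label{lem:flat}
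Let $1\leq\ell\leq L$. If $(\vec s,\vec\lambda)$ is $\ell$-admissible, $s_\ell\geq7$ and $\lambda_\ell=1$, then $\abs{\Phi(\vec s,\vec\lambda)}\leq2^Z$.
\end{lem}
\begin{proof}
Condition on all labels of the levels $j\geq\ell$, and on all labels of the columns in $I$. This fixes $w_I$. As $\abs{w_I}\leq N^{LY}$, it suffices to bound the conditional expectation of $Q_\Gamma(\vec p(\vec\lambda))$ by $N^Y$ in absolute value. All expectations below are conditional. Write
\[
\vec p(\vec\lambda)=\vec p^\circ+\frac{\mat M}{\alpha N},\qquad\mat M=\sum_{j<\ell}d_j\lambda_j\mat K^j.
\]
Here $\vec p^\circ$ is fixed and real. Every level contributes non-negatively to it, and by Lemma~\ref{lem:mask}(c) level $\ell$ contributes at least $d_\ell/(4\alpha N)$ to each entry. Also $p^\circ_e\leq\rho\leq\frac12$ by~\eqref{eq:crude}. Therefore
\begin{equation}\label{eq:var}
p^\circ_e(1-p^\circ_e)\geq\frac{d_\ell}{8\alpha N}.
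\end{equation}
Let $\varphi(\zeta)=\Exp\,Q_\Gamma(\vec p^\circ+\zeta\mat M/(\alpha N))$, so that we have to bound $\varphi(1)$. By~\eqref{eq:crude}, $\abs{\varphi(\zeta)}\leq2^D$ for $\abs\zeta\leq2$. Hence $\abs{\varphi(1)-[\varphi]_D}\leq1$ by~\eqref{eq:trunc}.

To bound $[\varphi]_D$, expand $Q_\Gamma$ in the orthonormal basis of the product distribution with means $\vec p^\circ$:
\[
Q_\Gamma(\mat G)=\sum_{E\subseteq\Gamma}\widehat Q_\Gamma(E)\prod_{e\in E}\frac{G_e-p^\circ_e}{\sqrt{p^\circ_e(1-p^\circ_e)}},\qquad\sum_{E\subseteq\Gamma}\widehat Q_\Gamma(E)^2\leq1.
\]
Set $\widehat Q_\Gamma(E)=0$ if $E\not\subseteq\Gamma$, and let $a_E=\Exp_\Gamma\widehat Q_\Gamma(E)$. Since $\Pr[E\subseteq\Gamma]=\alpha^{\abs E}$, Cauchy--Schwarz gives $a_E^2\leq\alpha^{\abs E}\Exp_\Gamma\widehat Q_\Gamma(E)^2$. Thus $\sum_E\alpha^{-\abs E}a_E^2\leq1$. Because $\Gamma$ and $\mat M$ are independent,
\[
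[\varphi]_D=\sum_{\abs E\leq D}a_E\;\Exp\prod_{e\in E}\frac{M_e}{\alpha N\sqrt{p^\circ_e(1-p^\circ_e)}}.
\]
Let $\widetilde{\mat M}$ be a conditionally independent copy of $\mat M$, with labels $\tilde f,\tilde g$, and let $X=\sum_{e\in U\times V}M_e\overline{\widetilde M_e}$. Then $\Exp X^k$ is the sum of $\abs{\Exp M_{e_1}\cdots M_{e_k}}^2$ over all ordered $k$-tuples $(e_1,\dots,e_k)$, and each set of size $k$ occurs $k!$ times in this sum. Cauchy--Schwarz and~\eqref{eq:var} now give
\begin{equation}\label{eq:second}
\abs[\big]{[\varphi]_D}^2\leq\sum_{\abs E\leq D}\Big(\frac8{d_\ell N}\Big)^{\abs E}\abs[\Big]{\Exp\prod_{e\in E}M_e}^2\leq\sum_{k=0}^D\frac1{k!}\Big(\frac8{d_\ell N}\Big)^k\,\Exp\abs X^k.
\end{equation}

Each $\mat K^j$ has rank at most one and $\abs{\lambda_j}\leq2$, so
\[
\abs X\leq4\sum_{i,j<\ell}d_id_j\,\abs{\ip{\vec f^i}{\tilde{\vec f}^j}}\,\abs{\ip{\vec g^i}{\tilde{\vec g}^j}}.
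\]
Let $1\leq k\leq D$, so that $4S^2\leq\sqrt{N/k}$ by~\eqref{eq:params}. The terms $f^i_u\tilde f^j_u$ for $u\in U$ are independent, with mean $0$, variance at most $1$ and absolute value at most $4S^2$. The same holds for the terms $g^i_v\tilde g^j_v$ with $v\notin I$. The terms with $v\in I$ contribute at most $4S^2Y$ in total. By Lemma~\ref{lem:moment},
\[
\norm{\ip{\vec f^i}{\tilde{\vec f}^j}}_{L^k}\leq2\sqrt{kN},\qquad\norm{\ip{\vec g^i}{\tilde{\vec g}^j}}_{L^k}\leq2\sqrt{kN}+Y\sqrt{N/k}.
\]
Row labels and column labels are independent, so the product of the two inner products has $L^k$-norm at most $4N(k+Y)$. With $\sum_{j<\ell}d_j\leq2d_{\ell-1}$, the triangle inequality yields $\norm X_{L^k}\leq64d_{\ell-1}^2N(k+Y)$. We substitute this into~\eqref{eq:second}, and use $d_\ell=d_{\ell-1}^3$ and $(k+Y)^k/k!\leq e^{k+Y}$:
\[
\abs[\big]{[\varphi]_D}^2\leq e^Y\sum_{k\geq0}\Big(\frac{512e}{d_{\ell-1}}\Big)^k\leq2e^Y.
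\]
Hence $\abs{\varphi(1)}\leq1+\sqrt{2e^Y}\leq N^Y$.
\end{proof}

\subsection{Extrapolation argument}\label{sec:peel}
Next we pass from $s_\ell\in[7,S]$ to the true value $s_\ell=0$.

\begin{lem}\label{lem:step}
Let $1\leq\ell\leq L$, and let $k\geq Y$ be an integer. If $\Lambda_\ell\leq2^k$, then $\Lambda_{\ell-1}\leq2^{Z+2+32k/\sqrt S}$.
\end{lem}
\begin{proof}
Fix $(\ell-1)$-admissible parameters. Let $\varphi_s(\lambda)$ be the value of $\Phi$ after changing $(s_\ell,\lambda_\ell)$ from $(0,1)$ to $(s,\lambda)$. We have to bound $\varphi_0(1)$. For $s\in[0,S]$ and $\abs\lambda\leq2$, the changed parameters are $\ell$-admissible. So by~\eqref{eq:trunc}, the function $\psi(s)=[\varphi_s]_k$ satisfies
\begin{equation}\label{eq:close}
\abs{\varphi_s(1)-\psi(s)}\leq1\qquad\text{for all }s\in[0,S].
\end{equation}

The coefficient of $\lambda_\ell^i$ in $w_I\,Q_\Gamma(\vec p(\vec\lambda))$ is a polynomial of degree at most $2i+2Y$ in the labels of level $\ell$. These labels are independent samples from $\pi_s$, and nothing else depends on $s$. By Lemma~\ref{lem:mask}(a), $\psi$ is therefore a polynomial in $s$ of degree at most $2k+2Y\leq4k$.

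By Lemma~\ref{lem:flat} and~\eqref{eq:close}, $\abs\psi\leq2^Z+1$ on $[7,S]$. Lemma~\ref{lem:growth}(b) gives
\[
\abs{\psi(0)}\leq(2^Z+1)\exp\big(8k\sqrt{7/(S-7)}\big)\leq(2^Z+1)\,2^{32k/\sqrt S}.
\]
The claim follows from~\eqref{eq:close} at $s=0$.
\end{proof}

\begin{cor}\label{cor:block}
We have $\Lambda_0\leq N^{(2L+3)Y}$.
\end{cor}
\begin{proof}
Let $k_\ell=\lceil\max\{2Z+4,\,NS^{-(L-\ell)/3}\}\rceil$. We show by downward induction that $\Lambda_\ell\leq2^{k_\ell}$. This holds for $\ell=L$, because $k_L\geq Z+N/2\geq Z+D$. For the induction step, note that $k_\ell\leq2S^{1/3}k_{\ell-1}$. Hence $Z+2$ and $32k_\ell/\sqrt S$ are both at most $k_{\ell-1}/2$, and Lemma~\ref{lem:step} gives $\Lambda_{\ell-1}\leq2^{k_{\ell-1}}$. Finally $S^{L/3}\geq N$, so $k_0\leq2Z+5$.
\end{proof}

\subsection{Degree reduction along the chain}\label{sec:chain}
The next lemma converts a polynomial in the output of a block into a polynomial of much lower degree in its input.

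\begin{lem}\label{lem:reduce}
For every integer $Y\geq1$ there is a linear map $\mathcal R$, from real functions $P(\Gamma,\mat G,\vec z')$ to real functions of $\vec z$, with the following properties.
\begin{enumerate}
\item[(a)] $\mathcal RP$ has degree at most $(2L+7)Y\log_2(N)/t$.
\item[(b)] Suppose that, for each $\Gamma$, the function $P$ has degree at most $T$ in $\mat G$ and degree at most $Y$ in $\vec z'$. Then for a block with any input $\vec z$,
\[
\abs[\big]{\mathcal RP(\vec z)-\Exp\,P(\Gamma,\mat G,\vec z')}\leq\frac1N\max\abs P.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For a block with input $\vec z$ and undeformed labels, define
\[
\varphi_{\vec z}(\lambda)=\Exp\,P\big(\Gamma,\vec p(\lambda,1,\dots,1),\vec z'\big),\qquad\mathcal RP(\vec z)=[\varphi_{\vec z}]_k,\qquad k=\lceil(2L+6)Y\log_2N\rceil.
\]
This is linear in $P$, and $\varphi_{\vec z}(1)=\Exp\,P(\Gamma,\mat G,\vec z')$.

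For (a), first average over everything except the labels $f^0_u$. This does not involve $\vec z$, and expresses $\mathcal RP(\vec z)$ as the expectation of a fixed polynomial of degree at most $k$ in the independent labels $f^0_u\sim\mu_{z_u}$. By Lemma~\ref{lem:signal}, the expectation of a monomial depends on $z_u$ only if $f^0_u$ has exponent greater than $t$. So it depends on at most $k/t$ coordinates of $\vec z$.

For (b), assume that $\max\abs P=1$, and write $P=\sum_{\abs I\leq Y}P_I(\Gamma,\mat G)\prod_{v\in I}z'_v$. By M\"obius inversion, $P_I$ is a signed sum of $2^{\abs I}$ restrictions of $P$, so $2^{-\abs I}P_I$ is a test. There are at most $(N+1)^Y$ sets $I$. For $\abs\lambda\leq2$, Corollary~\ref{cor:block} gives
\[
\abs{\varphi_{\vec z}(\lambda)}\leq(2N+2)^YN^{(2L+3)Y}\leq N^{(2L+5)Y}.
\]
By~\eqref{eq:trunc}, the truncation error is at most $N^{-Y}\leq1/N$.
\end{proof}

\begin{prp}\label{prp:chain}
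Let $P$ be a function of $(\Gamma^{(j)},\mat G^{(j)})_{j<R}$ and $\vec z^{(R)}$ that takes values in $[0,1]$ and has degree at most $T$ in each $\mat G^{(j)}$. Then $\abs{\Exp_0P-\Exp_1P}\leq4R/N$.
\end{prp}
\begin{proof}
We construct functions $P_j$ of $(\Gamma^{(i)},\mat G^{(i)})_{i<j}$ and $\vec z^{(j)}$ that have degree at most $T$ in each $\mat G^{(i)}$ and degree at most $N^{j/R}$ in $\vec z^{(j)}$. We can take $P_R=P$, since $\vec z^{(R)}$ has only $N$ bits.

Given $P_{j+1}$, let $P_j=\mathcal RP_{j+1}$. Here Lemma~\ref{lem:reduce} is applied to block $j$ with $Y=\lfloor N^{(j+1)/R}\rfloor$, and the earlier blocks are treated as parameters. The map $\mathcal R$ is linear and does not depend on these parameters, so it does not increase the degree in any earlier $\mat G^{(i)}$. Since $t\geq N^{\sigma/3}/2$ and $1/R\leq\sigma/4$, the degree of $P_j$ in $\vec z^{(j)}$ is \emph{strictly} less than $N^{j/R}$. In particular, $P_0$ is a constant.

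By Lemma~\ref{lem:reduce}(b), $\max\abs{P_j}\leq(1+1/N)^{R-j}\leq2$. Conditioned on the earlier blocks, block $j$ is distributed as a block with input $\vec z^{(j)}$. Hence $\abs{\Exp_bP_{j+1}-\Exp_bP_j}\leq2/N$. So both $\Exp_0P$ and $\Exp_1P$ are within $2R/N$ of the constant $P_0$.
\end{proof}

\subsection{Matrix scalability}\label{sec:reduction}
It remains to make list queries uninformative, and to pad the graph so that it has a perfect matching when $b=0$. For the first task we use an edge-switching trick, as in~\cite{EdR18}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be the largest multiple of $B^R$ that is at most $n/5$. Set
\[
\eps=\frac\xi{10},\qquad\alpha=\frac{\xi^2}{2000}\cdot\frac m{n^2},\qquad k=\Big\lceil\frac{\xi N}{10}\Big\rceil.
\]
Since $m\geq n^{1+\delta}$, we have $2S^4/N\leq\alpha\leq1$, as required. Generate $H$ as in Section~\ref{sec:hard}. From now on, regard the even layers as rows and the odd layers as columns, and add isolated vertices so that there are $2N$ of each. Let $\Gamma$ be the union of the sets $\Gamma^{(j)}$. For $e\in\Gamma$, let $H_e$ indicate whether $e$ is an edge of $H$. Call $\Gamma$ \emph{good} if every vertex lies in at most $3\alpha N$ of its pairs. This holds with high probability by the Chernoff bound, and implies $\abs\Gamma\leq6\alpha N^2$.

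\emph{Switching.} Assume $\Gamma$ is good, and add $k$ new rows and $k$ new columns. To every $e=(u,v)\in\Gamma$ assign a new row $u_e$ and a new column $v_e$, subject to three conditions. The pairs $(u_e,v_e)$ are distinct; elements of $\Gamma$ in the same row have distinct $v_e$; and elements in the same column have distinct $u_e$. This can be done greedily, looking only at $\Gamma$, because at each step at most $6\alpha N^2+6\alpha Nk<k^2$ choices are excluded. If $H_e=1$, put ones at $(u,v)$ and $(u_e,v_e)$. If $H_e=0$, put ones at $(u,v_e)$ and $(u_e,v)$. This gives a square $0/1$-matrix $\mat A'$ of size $n'=2N+k$, with $\nu(H)\leq\nu(\mat A')\leq\nu(H)+2k$.

We reserve one slot for $e$ in the list of each of $u,v,u_e,v_e$. Given $\Gamma$, the list lengths are then fixed, and each list item and each matrix entry depends on at most one bit $H_e$. Let $\nu_*=\lfloor\nu_0\rfloor-k$. By Lemma~\ref{lem:gap}, with high probability $\nu(\mat A')\geq\nu_*$ if $b=0$, and $\nu(\mat A')\leq\nu_*-6k$ if $b=1$.

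\emph{Padding.} Add $w=n'-\nu_*$ spare rows and $w$ spare columns, and note that $k\leq w\leq n'$. Set each entry in a spare row or spare column to $1$ independently with probability $(\ln N)^2/N$. The size is now $n'+w\leq5N\leq n$. Take the direct sum with an identity matrix to obtain an $n\times n$ matrix $\mat A$. With high probability, $\mat A$ has no zero row or column, and it has at most $12\alpha N^2+O(n\ln^2n)\leq m$ non-zero entries.

Suppose $b=0$, and fix a matching of size $\nu_*$ in $\mat A'$. A random bipartite graph with $w$ vertices on each side and edge probability at least $2\ln(w)/w$ has a perfect matching with high probability~\cite{ER64}. So the $w$ unmatched rows of $\mat A'$ can be matched to the spare columns, and likewise for the unmatched columns. Thus $\dfc(\mat A)=0$. If instead $b=1$, then the matching size before taking the direct sum is at most $\nu_*-6k+2w=n'+w-6k$. Thus $\dfc(\mat A)\geq6k/n>\eps$. By Lemma~\ref{lem:defect}, with high probability $\mat A$ must be accepted if $b=0$, and must be rejected if $b=1$.

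\emph{The polynomial.} Consider an algorithm that makes at most $q$ queries. For fixed $\Gamma$ and fixed spare entries, each query can be simulated with two queries to $(H_e)_{e\in\Gamma}$. So the acceptance probability has degree at most $4q$ in these bits. Replace it by $0$ if $\Gamma$ is not good or if $\mat A$ has more than $m$ non-zero entries; neither event depends on the bits $H_e$. Average over the spare entries. Then substitute $H_e=G^{(j)}_e$ in the blocks $j<R-1$, and $H_e=G^{(R-1)}_ez^{(R)}_v$ in the last block, where $v$ is the endpoint of $e$ in $V_R$.

The resulting function $P$ has $\Exp_0P-\Exp_1P\geq\frac13-o(1)$. By Proposition~\ref{prp:chain} we must have $4q>T$. Since $T=\Theta(\sqrt{mn}/n^{0.8\delta})$, the theorem follows.
\end{proof}

We conclude with the applications mentioned in the introduction.

\begin{cor}\label{cor:apps}
For every $\delta\in(0,1)$ there are constants $\eps',c>0$ such that each of the following tasks needs $\Omega(n^{3/2-\delta})$ quantum queries:
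\begin{enumerate}
\item[(a)] estimating the maximum matching size of a bipartite graph on $n+n$ vertices to within $\eps'n$, given both its adjacency matrix and its adjacency lists;
\item[(b)] estimating to within $\eps'$ the optimal transport distance between the uniform distributions on two $n$-point sets, in a metric whose non-zero distances are $\frac12$ and $1$;
\item[(c)] approximating the permanent of a matrix $\mat B\in[n^{-c},1]^{n\times n}$ to within a factor $n^n$;
\item[(d)] estimating, for such a matrix and to within $\ln n$, the infimum of the scaling potential $F(\vec x,\vec y)=\ln\sum_{i,j}B_{ij}e^{x_i+y_j}-\frac1n\sum_i(x_i+y_i)$.
\end{enumerate}
\end{cor}
\begin{proof}
Take $\eps$ from Theorem~\ref{thm:lower}, and let $m=n^2$, $\eps'=\eps/5$ and $c=\lceil4/\eps\rceil$. We show that each task distinguishes $\dfc(\mat A)=0$ from $\dfc(\mat A)\geq\eps$ for $0/1$-matrices $\mat A$. For (a) this is immediate. For (b), as in~\cite{ABRR25}, place row $i$ and column $j$ at distance $1-A_{ij}/2$, and all other pairs of distinct points at distance $1$. By Birkhoff's theorem, the transport distance is $(1+\dfc(\mat A))/2$.

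For (c) and (d), obtain $\mat B$ from $\mat A$ by replacing every zero with $n^{-c}$. If $\dfc(\mat A)=0$, then the permanent is at least $1$, and the AM--GM inequality along a perfect matching gives $F\geq\ln n$ everywhere. If $\dfc(\mat A)\geq\eps$, then the permanent is at most $n!\,n^{-c\eps n}\leq n^{-3n}$. In this case, let $(\vec x,\vec y)$ equal $-c\ln n$ on a minimum vertex cover of $\mat A$ and $0$ elsewhere. All entries of $\mat B(\vec x,\vec y)$ are at most $n^{-c}$, so $F(\vec x,\vec y)\leq(2-c\dfc(\mat A))\ln n\leq-2\ln n$.
\end{proof}

\section{A quantum algorithm for estimating the defect}\label{sec:upper}
In this section we show that $\eps$ has to depend on $\delta$ in Theorem~\ref{thm:lower}.

\begin{thm}\label{thm:upper}
For every $\eps>0$ there are a $\delta>0$ and a quantum algorithm that, given sparse access to $\mat A\in\R_+^{n\times n}$, estimates $\dfc(\mat A)$ to within $\eps$ with probability at least $2/3$, using $O(\sqrt{mn}/n^\delta)$ queries.
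\end{thm}

By Lemma~\ref{lem:defect}, an estimate with error $\eps/3$ solves Problem~\ref{prb}. To prove the theorem it suffices to achieve error $67\eps$ when $1/\eps$ is an integer. In this section $\widetilde O$ hides factors $(\log n)^{O_\eps(1)}$.

Delete the rows and columns whose lists are longer than $s=2m/(\eps n)$; there are at most $\eps n$ of them. Let $G$ be the bipartite support graph on the remaining vertex set $V$. We say that a function on $V$ has \emph{cost} $q$ if we can evaluate it at any given vertex with $\widetilde O(q\sqrt s)$ queries. Such functions will never be evaluated in superposition. We use two known subroutines.
\begin{itemize}
\item Given $M$ items and $k\geq1$, repeated Grover search finds all marked items, or $k$ of them if there are more, using $\widetilde O(\sqrt{Mk})$ queries (see e.g.~\cite{AGN24}). The failure probability can be made an arbitrarily small inverse polynomial in $n$, so we assume that all searches succeed.
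\item Ghaffari's local algorithm~\cite{Gha22} uses a random seed to define, with high probability, a maximal independent set in a graph of maximum degree $\Delta$. It decides membership of any vertex with $\poly(\Delta)\log n$ adjacency-list probes. On the line graph, it gives such access to a maximal matching.
\end{itemize}

\subsection{Fractional matchings in induced subgraphs}
Given non-negative edge weights, the \emph{load} of a vertex is the total weight of its edges. The following lemma plays the role of the induced-subgraph oracle of~\cite{BKS23}. Its first phase is a sampled form of the degree peeling in~\cite{PR07}.

\begin{lem}\label{lem:oracle}
There is an absolute constant $C\geq1$ for which the following holds. Let the indicator of $X\subseteq V$ have cost $q\geq1$, and let $1\leq\Delta\leq n$. Using $\widetilde O\big(n\sqrt s\,(q/\Delta+1/\sqrt\Delta)\big)$ queries, we can with high probability set up a function $\vec\phi\colon V\to[0,1]$ of cost $q\Delta^C$ such that, for the load vector $\vec a$ of some non-negative edge weights on $G[X]$,
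\[
\norm{\vec\phi-\vec a}_\infty=o(1)\qquad\text{and}\qquad\nu(G[X])\leq12\norm{\vec a}_1+\eps n.
\]
\end{lem}
\begin{proof}
\emph{High degrees.} Let $n_i=n/2^i$, and let $i^*$ be the least $i\geq0$ with $n_i\leq\Delta$. We compute explicit sets $V=W_0\supseteq\dots\supseteq W_{i^*}$. We also keep a counter $\tilde a(v)$ for each vertex, initially $0$. Let $\deg_i(v)$ be the number of neighbors of $v$ in $X\cap W_i$. We maintain that $\deg_i(v)\leq3n_i$ for all $v\in W_i$, which is clear for $i=0$.

In round $i<i^*$, sample each vertex of $W_i$ independently with probability $\min\{1,(\ln n)^6/n_i\}$, and keep the sampled vertices that lie in $X$. Search their lists for all edges that lead into $W_i$. By the Chernoff bound, every $v\in W_i$ has $\widetilde O(1)$ kept neighbors, and rescaling their number estimates $\deg_i(v)$ to within $n_i/(\ln n)^2$. Add this estimate, divided by $n_i$, to $\tilde a(v)$, and let $W_{i+1}=\{v\in W_i:\tilde a(v)<1\}$. For $v\in W_{i+1}$ we have $\deg_{i+1}(v)\leq\deg_i(v)\leq(1+o(1))n_i\leq3n_{i+1}$, as required.

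A round makes $\widetilde O(n/\Delta)$ membership tests for $X$. It searches lists of total length $\widetilde O(ns/\Delta)$ for $\widetilde O(n)$ marked items. There are $O(\log n)$ rounds, so the number of queries is as claimed.

Give each edge of $G[X]$ the weight $\sum_i1/n_i$, where the sum is over the rounds $i<i^*$ in which both its endpoints lie in $W_i$. Let $\vec a'$ be the load vector. For $v\in X$ we have $\abs{a'(v)-\tilde a(v)}\leq i^*/(\ln n)^2=o(1)$. Both numbers are at most $5$, because the counter is below $1$ before its last update. Also $a'(v)\geq\frac12$ for all $v\in X\setminus W$, where $W=W_{i^*}$.

\emph{Low degrees.} Every vertex of $W$ has at most $3\Delta$ neighbors in $X\cap W$. By double counting, all but at most $\eps n$ vertices of $X\cap W$ have at most $6\Delta/\eps$ neighbors in $W$. Let $X'$ be the set of vertices of $X\cap W$ with this property. Since $W$ is known, Grover search shows that membership in $X'$ has cost $q+\sqrt\Delta$. Listing the neighbors of a vertex in $G[X']$ then has cost $q\Delta^{3/2}$. So Ghaffari's algorithm defines a maximal matching of $G[X']$ whose load vector $\vec a''\in\{0,1\}^V$ has cost $q\Delta^C$.

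Let $\vec a=(\vec a'+\vec a'')/6$. Let $\vec\phi$ equal $(\tilde{\vec a}+\vec a'')/6$ on $X$ and $0$ elsewhere. The vertices of $X\setminus X'$ and the matched vertices together cover $G[X]$. There are at most $2\norm{\vec a'}_1+\eps n+\norm{\vec a''}_1\leq12\norm{\vec a}_1+\eps n$ of them.
\end{proof}

\subsection{Potential argument}
For a threshold $\tau$, we run the following perceptron-style iteration on a vector $\vec y\in[0,1]^V$, starting from $\vec y=\vec0$. All $\ell_1$-norms are estimated to within $\eps n$ by sampling $\widetilde O(1)$ vertices.
\begin{enumerate}
\item If the estimate of $\norm{\vec y}_1$ exceeds $\tau+2\eps n$, let $\vec\phi=-\vec1$ and go to step~3.
\item For each $\beta\in\{0,\eps,\dots,1-\eps\}$, let $X_\beta$ consist of the rows $u$ with $y_u\leq\beta$ and the columns $v$ with $y_v\leq1-\eps-\beta$. Apply Lemma~\ref{lem:oracle} to $X_\beta$ to obtain $\vec\phi_\beta$. If the estimates of all $\norm{\vec\phi_\beta}_1$ are at most $3\eps n$, stop and \emph{accept}. Otherwise let $\vec\phi$ be some $\vec\phi_\beta$ whose estimate is larger.
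\item Replace $\vec y$ by $\vec y+\frac{\eps^2}4\vec\phi$, clipped entrywise to $[0,1]$.
\end{enumerate}
If $K=8/\eps^4+1$ iterations pass without acceptance, we \emph{reject}.

\begin{lem}\label{lem:perceptron}
Assume that all subroutines succeed. If $\nu(G)\leq\tau$, then the procedure accepts. If it accepts, then $\nu(G)\leq\tau+66\eps n$.
\end{lem}
\begin{proof}
Suppose $\nu(G)\leq\tau$, and let $\vec y^*$ be the indicator vector of a minimum vertex cover, so that $\norm{\vec y^*}_1=\nu(G)$. We claim that $\ip{\vec\phi}{\vec y^*-\vec y}\geq\eps^2n/2$ whenever step~3 is reached. If $\vec\phi=-\vec1$, the inner product is $\norm{\vec y}_1-\nu(G)\geq\eps n$. Otherwise $\norm{\vec\phi}_1\geq2\eps n$, so the corresponding edge weights sum to $\norm{\vec a}_1/2\geq\eps n-o(n)$. Every edge $uv$ of $G[X_\beta]$ has $y^*_u+y^*_v-y_u-y_v\geq\eps$. Hence $\ip{\vec a}{\vec y^*-\vec y}\geq\eps^2n-o(n)$, and the claim follows.

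We have $\norm{\vec\phi}_2^2\leq2n$, and clipping does not increase the distance to $\vec y^*$. So each update decreases the potential $\norm{\vec y^*-\vec y}_2^2$ by at least $\eps^4n/4-\eps^4n/8=\eps^4n/8$. The potential is initially at most $n$, so there are fewer than $K$ updates.

Now suppose the procedure accepts. Then $\norm{\vec y}_1\leq\tau+3\eps n$. A vertex $v$ lies outside $X_\beta$ for at most a fraction $y_v+\eps$ of the values $\beta$. So some $\beta$ has $\abs{V\setminus X_\beta}\leq\tau+5\eps n$. Its load vector satisfies $\norm{\vec a}_1\leq5\eps n$, so $\nu(G[X_\beta])\leq61\eps n$. Adding the two bounds gives the result.
\end{proof}

\subsection{Query complexity}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the procedure for each $\tau\in\{0,\eps n,\dots,n\}$. By Lemma~\ref{lem:perceptron}, the least accepted $\tau$ is within $66\eps n$ of $\nu(G)$, and hence within $67\eps n$ of $\nu(\mat A)$.

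Set $\delta=\frac14(2C+1)^{-K}$, $q_1=n^{2\delta}$ and $q_{j+1}=q_j^{2C+1}$, so that $q_{K+1}=\sqrt n$. In iteration $j$ we apply Lemma~\ref{lem:oracle} with $\Delta=q_j^2$. By induction, $\vec y$ has cost $q_j$ at the start of this iteration. The calls to the lemma therefore use $\widetilde O(n\sqrt s/q_j)$ queries, and the norm estimates use $\widetilde O(q_{j+1}\sqrt s)$ queries. Both are $\widetilde O(n^{1-2\delta}\sqrt s)$. The total number of iterations is a constant, so all subroutines succeed with high probability, and the total number of queries is $\widetilde O(\sqrt{mn}/n^{2\delta})=O(\sqrt{mn}/n^\delta)$.
\end{proof}

\begin{thebibliography}{ABRR25}
\small
\bibitem[ABRR25]{ABRR25} A.~Azarmehr, S.~Behnezhad, M.~Roghani, and A.~Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. arXiv:2510.16351, 2025.
\bibitem[ACL11]{ACL11} A.~Ambainis, A.~M.~Childs, and Y.-K.~Liu. Quantum property testing for bounded-degree graphs. In \emph{RANDOM}, 2011. arXiv:1012.3174.
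\bibitem[AGL+21]{AGL21} J.~van Apeldoorn, S.~Gribling, Y.~Li, H.~Nieuwboer, M.~Walter, and R.~de Wolf. Quantum algorithms for matrix scaling and matrix balancing. In \emph{ICALP}, 2021. arXiv:2011.12823.
\bibitem[AGN24]{AGN24} J.~van Apeldoorn, S.~Gribling, and H.~Nieuwboer. Basic quantum subroutines: finding multiple marked elements and summing numbers. \emph{Quantum}, 8, 2024. arXiv:2302.10244.
\bibitem[ANR17]{ANR17} J.~Altschuler, J.~Niles-Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NeurIPS}, 2017.
\bibitem[AS04]{AS04} S.~Aaronson and Y.~Shi. Quantum lower bounds for the collision and the element distinctness problems. \emph{Journal of the ACM}, 51(4), 2004.
\bibitem[BBC+01]{BBC01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48(4), 2001.
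\bibitem[BBE+22]{BBE22} J.~Blikstad, J.~van den Brand, Y.~Efron, S.~Mukhopadhyay, and D.~Nanongkai. Nearly optimal communication and query complexity of bipartite matching. In \emph{FOCS}, 2022.
\bibitem[BKS23]{BKS23} S.~Bhattacharya, P.~Kiss, and T.~Saranurak. Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. In \emph{FOCS}, 2023. arXiv:2302.05030.
\bibitem[BRR23]{BRR23} S.~Behnezhad, M.~Roghani, and A.~Rubinstein. Local computation algorithms for maximum matching: new lower bounds. In \emph{FOCS}, 2023.
\bibitem[BRR24]{BRR24} S.~Behnezhad, M.~Roghani, and A.~Rubinstein. Approximating maximum matching requires almost quadratic time. In \emph{STOC}, 2024. arXiv:2406.08595.
\bibitem[BT17]{BT17} M.~Bun and J.~Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. In \emph{FOCS}, 2017.
\bibitem[ER18]{EdR18} T.~Eden and W.~Rosenbaum. Lower bounds for approximating graph parameters via communication complexity. In \emph{APPROX/RANDOM}, 2018.
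\bibitem[ER64]{ER64} P.~Erd\H os and A.~R\'enyi. On random matrices. \emph{Publ.\ Math.\ Inst.\ Hungar.\ Acad.\ Sci.}, 8, 1964.
\bibitem[Gha22]{Gha22} M.~Ghaffari. Local computation of maximal independent set. In \emph{FOCS}, 2022.
\bibitem[GN22]{GN22} S.~Gribling and H.~Nieuwboer. Improved quantum lower and upper bounds for matrix scaling. In \emph{STACS}, 2022. arXiv:2109.15282.
\bibitem[HL\v S07]{HLS07} P.~H{\o}yer, T.~Lee, and R.~\v Spalek. Negative weights make adversaries stronger. In \emph{STOC}, 2007.
\bibitem[HS17]{HS17} S.~B.~Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In \emph{FOCS}, 2017.
\bibitem[KMSS26]{KMSS26} C.~Kayal, F.~Magniez, S.~Sen, and D.~Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.
\bibitem[KSS26]{KSS26} C.~Kayal, S.~Sen, and D.~Szab\'o. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752, 2026.
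\bibitem[KWB19]{KWB19} D.~Kunisky, A.~S.~Wein, and A.~S.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem[LSW00]{LSW00} N.~Linial, A.~Samorodnitsky, and A.~Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica}, 20(4), 2000.
\bibitem[PR07]{PR07} M.~Parnas and D.~Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoretical Computer Science}, 381, 2007.
\bibitem[\v Spa08]{Spa08} R.~\v Spalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem[Zha05]{Zha05} S.~Zhang. On the power of Ambainis lower bounds. \emph{Theoretical Computer Science}, 339, 2005.
\end{thebibliography}

\appendix
\section{Proof of the growth bound and the moment bound}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
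Write $w_j=\sin^2(a_j+\mathrm ib_j)$ with $a_j,b_j$ real. Then $\abs{w_j}=\sin^2a_j+\sinh^2b_j\geq b_j^2$, so $\abs{b_j}\leq\sqrt\rho$. The function
\[
\psi(\zeta)=Q\big(\sin^2(a_1+\zeta b_1),\dots,\sin^2(a_k+\zeta b_k)\big)
\]
is a finite linear combination of exponentials $e^{\mathrm i\omega\zeta}$ with real frequencies $\abs\omega\leq\omega_0:=2T\sqrt\rho$. Hence $e^{\mathrm i\omega_0\zeta}\psi(\zeta)$ is entire and bounded in the upper half-plane. Its absolute value is at most $M$ on the real line. By the Phragm\'en--Lindel\"of principle, the same bound holds at $\zeta=\mathrm i$. This gives $\abs{Q(\vec w)}=\abs{\psi(\mathrm i)}\leq Me^{\omega_0}$, which proves (a). Part (b) follows by mapping the interval affinely onto $[0,1]$, with the given endpoint going to $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\tau=\sqrt{k/N}$, so that $\tau b\leq1$. Since $e^x\leq1+x+x^2$ for $\abs x\leq1$, independence gives $\Exp e^{\pm\tau X}\leq(1+\tau^2)^N\leq e^k$. We also have $\abs x^k\leq(k/(e\tau))^ke^{\tau\abs x}$ for all real $x$. Therefore $\Exp\abs X^k\leq2(k/\tau)^k=2(kN)^{k/2}$.
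\end{proof}

\end{document}
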